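# A Short Proof of the Reach-Avoid Bound for Layered Control of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmid, Choi, So and Fan control a linear system with additive i.i.d. noise through a Model Predictive Controller whose references are chosen by Dynamic Programming on a grid. Their main theorem says that the robust grid value, computed from exact transition probabilities, is a lower bound on the finite-horizon reach-avoid probability of the closed loop. We give a short, self-contained proof of this theorem. Subtracting the free response of the rounding error from the state yields exactly the trajectory that the grid model describes. Along this trajectory the grid values telescope into the probabilities of disjoint successful events. The argument needs no value function on the continuous state space, no case distinction between stopped trajectories, and no recursive feasibility. If an unsolvable tracking problem is counted as a failure, both on the grid and in the closed loop, the bound holds for every initial state and every terminal set.

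**Index Terms.** Reach-avoid probability, finite abstraction, Model Predictive Control, Dynamic Programming.

## I. Introduction

Safety certificates for stochastic systems are often computed on a finite model and then used on a continuous one. Dynamic Programming (DP) characterizes the probabilities of interest [2], and gridding makes them computable [3]. Schmid, Choi, So and Fan [1] apply both to a linear system in closed loop with a Model Predictive Controller (MPC). They show that a robustified grid value never overstates the reach-avoid probability in continuous time [1, Theorem IV.4].

Arguments for bounds of this kind fall broadly into two groups.

The first group compares two Markov Decision Processes (MDPs). Haesaert and Soudjani [4] couple a discrete-time system to its abstraction and robustify the DP operator against their deviation. Gracia and Lahijanian [5] use abstractions that move randomly to a cluster of cells, within which an adversary picks the successor. The proof in [1], the only one known to us for that theorem, also belongs here. It compares two value functions by backward induction, using pairs of trajectories that are stopped on different sets.

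The second group evaluates a single function along a single process and sums its expected increments. This is the classical martingale method [6]. It underlies finite-horizon reach-avoid certificates [7], whose connection to value functions is studied in [8], [9].

This note proves the theorem of [1] by the second method. The architecture, the error radius and the observation that the MPC cannot distinguish initial states within a cell are due to [1]. Splitting a linear trajectory into a nominal part and an error is familiar from tube MPC [10], and telescoping is standard. Our contribution is to show that these ingredients alone suffice.

**Problem Formulation.** As in [1], the state $x=(x^{\rm s},x^{\rm d})\in\mathbb R^{n_{\rm s}}\times\mathbb R^{n_{\rm d}}=\mathbb R^n$ obeys

$$
\dot x=A_cx+B_cu+E_cw,\qquad 
A_c=\begin{bmatrix}A_{c,1}&A_{c,2}\\0&A_{c,4}\end{bmatrix},\quad 
E_c=\begin{bmatrix}E_{c,1}\\0\end{bmatrix},
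\tag{1}
$$

with input $u\in\mathcal U$ and noise $w$. The target set and the safe set are Borel sets $\mathcal T\subseteq\mathcal S\subseteq\mathbb R^n$.

> For the policy $\pi$ computed on the grid, show that the grid value at the initial cell is at most
> $$P^\pi(x_0)=\mathbb P\big(\exists\,\tau\in[0,T]:\ x([0,\tau))\subseteq\mathcal S,\ x(\tau)\in\mathcal T\big),\tag{2}$$
> where $x(\cdot)$ is the closed-loop trajectory from $x_0$.

**Running Example.** For the quadcopter in [1], $x^{\rm s}$ is the horizontal position and $x^{\rm d}$ collects the other ten states. The event in (2) is arrival at the target in time and without a collision.

**Contributions.**

- We prove [1, Theorem IV.4] with the same radius, sets, recursion and policy. No lemma of [1] or result on abstractions is used.
- We show that recursive feasibility is unnecessary for the bound when unsolvable MPC problems are counted as failures.

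Section II recalls the architecture, Section III states the results, and Section IV concludes. The proofs are in the appendices.

**Mathematical Notation.** We write $[N]=\{0,\dots,N-1\}$, and $\mathbf 1_{\mathcal Z}$ for the indicator of $\mathcal Z$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, so that $(\mathcal Z\ominus\mathcal Y)\oplus\mathcal Y\subseteq\mathcal Z$. The closed ball of radius $r$ about the origin is $B_r$. Matrix norms are induced norms.

## II. Background

**Gridding.** Divide $[0,T]$ into $N$ periods of length $\Delta$, and each period into $J$ sampling intervals of length $\delta$. Write $x_k=x(k\Delta)$ and $x_{k,j}=x(k\Delta+j\delta)$.

Let $\mathcal H=\{h:\|h\|_\infty\le\zeta/2\}$ with $\zeta>0$. A grid partitions $\mathbb R^n$ into countably many Borel cells $\mathcal H_i$ with centers $c_i\in\mathcal H_i\subseteq c_i+\mathcal H$. We denote the set of centers by $\mathcal C$, and the center of the cell containing $x$ by $\bar x$. Since $\mathcal H=-\mathcal H$, we have $\bar x\in x+\mathcal H$. Put

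$$
r=e^{\|A_c\|\Delta}\max_{h\in\mathcal H}\|h\|,\qquad 
\mathcal C_i=\mathcal C\cap(\mathcal H_i\oplus\mathcal H\oplus B_r).
$$

Let $\tilde{\mathcal S}$ be the union of the cells contained in $\mathcal S\ominus B_r$, and $\tilde{\mathcal T}$ the union of those contained in $\mathcal T\ominus B_r$. The indices of the cells in $\tilde{\mathcal S}\setminus\tilde{\mathcal T}$ form the set $\iota$.

**Model Predictive Control.** A command $a=(x^{\rm ref}_0,\dots,x^{\rm ref}_J)$ is a reference sequence from a finite set $\mathcal A$. A policy consists of maps $\pi_k:\mathcal C\to\mathcal A$ and issues $a_k=\pi_k(\bar x_k)$ in period $k$. Let $A=e^{A_c\delta}$ and $B=\int_0^\delta e^{A_cs}B_c\,ds$. At time $k\Delta+j\delta$, the robust MPC of [1] solves

$$
\begin{aligned}
\min_{z,v}\quad&\sum_{l=j}^{J}\|z_l-x_l^{\rm ref}\|_Q+\sum_{l=j}^{J-1}\|v_l\|_R\\
\text{s.t.}\quad&z_j=x_{k,j}-A^j(x_k-\bar x_k),\\
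&z_{l+1}=Az_l+Bv_l,\quad z_l\in\tilde{\mathcal G},\quad v_l\in\mathcal U\qquad(j\le l<J),\\
&z_J\in\tilde{\mathcal G}_J\ominus\mathcal H\ominus B_r,
\end{aligned}
\tag{RMPC}
$$

and holds the input $v_j$ for one sampling interval. The weights $Q,R$ are fixed, and the sets $\tilde{\mathcal G},\tilde{\mathcal G}_J$ restrict only $x^{\rm d}$. Their design will play no role.

If (RMPC) has no solution, we let the trajectory end at that instant. At later times it belongs to no set, so a run that has not yet succeeded counts as a failure in (2).

**Assumption 1 (Standing Model).** The noise segments $w_0,\dots,w_{N-1}$ of the successive periods are i.i.d. The minimizer returned for (RMPC) depends only on the problem data $(j,a_k,z_j)$. The trajectories, and the events that they reach or remain in the sets above, are measurable in the noise.

This spells out the model of [1], where the noise is i.i.d., the MPC is treated as a feedback law, and the closed-loop probabilities are assumed to exist.

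**Dynamic Programming.** Let $Y(c,a,w_k)$ be the closed-loop path over one period that starts at the center $c$, under the command $a$ and the noise $w_k$. Consider the following two disjoint sets of paths:

$$
\begin{aligned}
\mathsf{Hit}&=\{y:\ \exists\,\tau\in[0,\Delta]\text{ with }y([0,\tau))\subseteq\tilde{\mathcal S},\ y(\tau)\in\tilde{\mathcal T}\},\\
\mathsf{Stay}&=\{y:\ y([0,\Delta])\subseteq\tilde{\mathcal S}\setminus\tilde{\mathcal T}\}.
\end{aligned}
$$

For $Y=Y(c,a,w_0)$ and $i\in\iota$, define

$$
p(c,a)=\mathbb P(Y\in\mathsf{Hit}),\qquad 
p_i(c,a)=\mathbb P(Y\in\mathsf{Stay},\ Y(\Delta)\in\mathcal H_i).
$$

In [1], the closed loop becomes an MDP $\mathcal M$ through two conventions. First, trajectories are stopped when they reach $\mathcal T$ or leave $\mathcal S$. Second, the closed-loop kernel is assumed to exist on a set $\mathcal D$, written $\hat{\mathcal G}_J$ there, and states $x_k\notin\mathcal D$ are frozen. As in [1, Appendix D], $\mathcal D$ is taken to contain the set $\tilde{\mathcal G}_J\ominus\mathcal H$ of admissible initial states.

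The grid kernel $\tilde{\mathcal Q}$ follows the same conventions with $\tilde{\mathcal S},\tilde{\mathcal T}$ in place of $\mathcal S,\mathcal T$. For $c\in\mathcal D$ this means $\tilde{\mathcal Q}(\tilde{\mathcal T}|c,a)=p(c,a)$ and $\tilde{\mathcal Q}(c_i|c,a)=p_i(c,a)$ for $i\in\iota$. For $c\notin\mathcal D$, it is the point mass at $c$. The robust recursion of [1] is $\tilde V_N=\mathbf 1_{\tilde{\mathcal T}}$ and

$$
\tilde V_k(c)=\max_{a\in\mathcal A}\Big[\tilde{\mathcal Q}(\tilde{\mathcal T}|c,a)+\sum_{i\in\iota}\tilde{\mathcal Q}(c_i|c,a)\min_{\mathcal C_i}\tilde V_{k+1}\Big].
\tag{3}
$$

## III. From the Grid to the Closed Loop

### A. The Trajectory Seen by the Tracking Controller

At each sampling instant, (RMPC) removes the propagated rounding error from the measured state. We make the same subtraction at all times. Whenever $x_k$ is defined, $k\in[N]$, set

$$
y_k(s)=x(k\Delta+s)-e^{A_cs}(x_k-\bar x_k),\qquad s\in[0,\Delta],
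\tag{4}
$$

for as long as $x$ is defined.

**Lemma III.1** (Proof in Appendix A). *Under Assumption 1, $y_k=Y(\bar x_k,a_k,w_k)$. Moreover, $x(k\Delta+s)\in y_k(s)+B_r$ wherever $y_k(s)$ is defined.*

For the quadcopter, a rounding error in the horizontal position is unchanged by $e^{A_cs}$. In that case $y_k$ is the flight path, shifted so that it starts at the center of its cell.

### B. The Bound for the Reference Generator

By Lemma III.1, the numbers $p$ and $p_i$ are exact transition probabilities for the paths $y_k$. We can therefore do all of the probability on these paths and use the radius $r$ only for set inclusions.

**Theorem III.2** (Proof in Appendix B). *Let Assumption 1 hold. Suppose that a policy $\pi$ and functions $f_0,\dots,f_N:\mathcal C\to[0,1]$ satisfy $f_N=\mathbf 1_{\tilde{\mathcal T}}$ and*

$$
f_k(c)\le p(c,\pi_k(c))+\sum_{i\in\iota}p_i(c,\pi_k(c))\min_{\mathcal C_i}f_{k+1}
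\tag{5}
$$

*for all $c\in\mathcal C$ and $k\in[N]$. Then $f_0(\bar x_0)\le P^\pi(x_0)$ for every $x_0\in\mathbb R^n$.*

The main theorem of [1] is the case $f_k=\tilde V_k$. One only has to check that the freezing convention does no harm.

**Corollary III.3** ([1, Theorem IV.4]; Proof in Appendix C). *Let Assumption 1 hold, let $x_0\in(\tilde{\mathcal G}_J\ominus\mathcal H)\cap\mathcal H_0$, and let $\pi$ attain the maxima in (3). Then the reach-avoid probability $V_0(x_0)$ of $\pi$ on $\mathcal M$ equals $P^\pi(x_0)$, and*

$$\tilde V_0(c_0)\le V_0(x_0).$$

### C. Remarks

The proof in [1, Appendix E] extends $\tilde V_k$ to $\mathbb R^n$ and compares it with the true value function, region by region. Its two trajectories are stopped on different sets, so they need not stay within distance $r$ once one of them stops. This leads to a three-way case distinction inside the induction. In our proof nothing is stopped, and the distance bound holds throughout. The true trajectory may reach $\mathcal T$ before $y_k$ reaches $\tilde{\mathcal T}$, but this needs no separate treatment, since we claim only an inclusion of events.

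The proof in [1] also invokes its Proposition IV.3, which establishes recursive feasibility and then the equality of the inputs generated within a cell. Here $x$ and $y_k$ pose the same optimization problems, so an unsolvable problem is already reflected in $p$ and $p_i$. Recursive feasibility remains important for the hard state and input constraints, which are a separate claim of [1].

Finally, Theorem III.2 uses neither the cost nor the constraint sets of (RMPC), nor the block structure in (1). Its proof applies to any sampled-data controller whose input is a measurable function of $j$, $a_k$ and $x_{k,j}-A^j(x_k-\bar x_k)$.

## IV. Conclusion

The reach-avoid bound of [1] follows from one subtraction and one telescoping sum. As in [1], it concerns linear dynamics and exact transition probabilities. Errors from estimating these probabilities by simulation are not covered.

## Appendix A: Proof of Lemma III.1

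The term subtracted in (4) solves $\dot\xi=A_c\xi$. Hence $y_k$ solves (1) with the same input and noise as $x$, and $y_k(0)=\bar x_k$. Since $e^{A_cj\delta}=A^j$, the $j$-th input is computed from the data $(j,a_k,y_k(j\delta))$, and the path ends if that problem has no solution. These rules determine the path one sampling interval at a time. They are also the rules defining $Y(\bar x_k,a_k,w_k)$, because a center has no rounding error.

The second claim follows from $\|e^{A_cs}(x_k-\bar x_k)\|\le e^{\|A_c\|\Delta}\max_{h\in\mathcal H}\|h\|=r$. ∎

## Appendix B: Proof of Theorem III.2

Let $O_k$ be the event that $y_0,\dots,y_{k-1}\in\mathsf{Stay}$, with $O_0$ the sure event. The state $x_k$ is defined on $O_k$. Put

$$
F_k=O_k\cap\{y_k\in\mathsf{Hit}\}\quad(k\in[N]),\qquad 
F_N=O_N\cap\{\bar x_N\in\tilde{\mathcal T}\}.
$$

These events are disjoint because $\mathsf{Hit}\cap\mathsf{Stay}=\emptyset$. By Lemma III.1, $x(k\Delta+s)$ lies in $\mathcal S$ when $y_k(s)\in\tilde{\mathcal S}$, and in $\mathcal T$ when $y_k(s)\in\tilde{\mathcal T}$. Also, $\bar x_N\in\tilde{\mathcal T}$ implies $x_N\in\mathcal T$, since $\tilde{\mathcal T}\subseteq\mathcal T$ is a union of cells. Each $F_k$ is thus contained in the event in (2), and

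$$
\sum_{k=0}^N\mathbb P(F_k)\le P^\pi(x_0).
\tag{6}
$$

Now let $m_k=\mathbb E[\mathbf 1_{O_k}f_k(\bar x_k)]$, so that $m_0=f_0(\bar x_0)$ and $m_N=\mathbb P(F_N)$. Fix $k\in[N]$. The event $O_k\cap\{\bar x_k=c\}$ is determined by $w_0,\dots,w_{k-1}$ and is therefore independent of $w_k$. On this event, $y_k=Y(c,\pi_k(c),w_k)$ by Lemma III.1. Multiplying (5) by its probability and summing over $c\in\mathcal C$ gives

$$
m_k\le\mathbb P(F_k)+\sum_{i\in\iota}\mathbb P\big(O_{k+1}\cap\{y_k(\Delta)\in\mathcal H_i\}\big)\min_{\mathcal C_i}f_{k+1}.
$$

The events in the sum partition $O_{k+1}$. On the $i$-th of them,

$$\bar x_{k+1}\in x_{k+1}+\mathcal H\subseteq\mathcal H_i\oplus B_r\oplus\mathcal H,$$

so $\bar x_{k+1}\in\mathcal C_i$ and the minimum is at most $f_{k+1}(\bar x_{k+1})$. Therefore

$$m_k\le\mathbb P(F_k)+m_{k+1}.$$

Summing over $k\in[N]$ yields $f_0(\bar x_0)\le\sum_{k=0}^N\mathbb P(F_k)$, and (6) completes the proof. ∎

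## Appendix C: Proof of Corollary III.3

*The grid values satisfy (5).* They lie in $[0,1]$, since the weights in (3) sum to at most one. At $c\in\mathcal D$, (5) holds with equality by the choice of $\pi$. At a frozen center we have $\tilde V_k(c)=\mathbf 1_{\tilde{\mathcal T}}(c)$. This is immediate from (3) unless $c=c_i$ with $i\in\iota$, in which case $c\in\mathcal C_i$ gives $\tilde V_k(c)\le\tilde V_{k+1}(c)\le\dots\le\tilde V_N(c)=0$. A path starting in $\tilde{\mathcal T}$ lies in $\mathsf{Hit}$, so $\mathbf 1_{\tilde{\mathcal T}}(c)\le p(c,\pi_k(c))$ and (5) holds here as well. Theorem III.2 now gives $\tilde V_0(c_0)\le P^\pi(x_0)$.

*The true state is never frozen.* We have $x_0\in\mathcal D$. At the end of a period, $y_k(\Delta)$ differs from the last predicted terminal state $z_J$ only by a noise term. By the block structure in (1), this term has no $x^{\rm d}$-component. The terminal constraint restricts only $x^{\rm d}$, so $y_k(\Delta)\in\tilde{\mathcal G}_J\ominus\mathcal H\ominus B_r$. Lemma III.1 then gives $x_{k+1}\in\tilde{\mathcal G}_J\ominus\mathcal H\subseteq\mathcal D$. Thus $\mathcal M$ follows the closed loop until it reaches $\mathcal T$ or leaves $\mathcal S$, and $V_0(x_0)=P^\pi(x_0)$. ∎
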